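\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}

\title{Almost sure stability of running maxima over arbitrary windows for Gaussian and light-tailed linear random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article considers stationary fields on $\Z^d$ of two kinds: Gaussian fields, and moving averages with square-summable coefficients and i.i.d.\ $\varphi$-subgaussian innovations that satisfy a tail regularity condition. Bounded innovations and Weibull tails with exponent greater than one are allowed. Let $v(n)$ be the supremum of the variances of averages of the field over $n$ distinct sites. If $v(n)\ln\ln n\to0$, the centered maxima converge to zero almost surely along every increasing sequence of finite windows. For Gaussian fields, and for innovations with both tails bounded below by a Weibull tail, this condition is also necessary, whatever centering is used. For Gaussian fields with vanishing correlations, the largest upper limit of the centered maxima along such sequences is exactly $(\limsup v(n)\ln\ln n)^{1/2}$. For the particular windows $\{1,\dots,n\}$ the exact threshold is not found, but a Gaussian moving average with correlations $O(1/\ln\ln\ln n)$ is constructed whose maxima are stable in probability and not almost surely.
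\end{abstract}

\section{Introduction}

This paper asks how much dependence a random field can have before its running maxima lose the strong law of large numbers. Maxima $M_n$ are called stable if $M_n-b_n\to0$ for some constants $b_n$. For i.i.d.\ variables, stability in probability was characterized by Gnedenko \cite{Gn}, and almost sure stability by Barndorff-Nielsen \cite{BN} and Resnick and Tomkins \cite{RT}.

Let $\{X_x,\ x\in\Z^d\}$ be a centered stationary field with unit variance and covariance $r(x)=EX_0X_x$. For a finite non-empty set $W\subset\Z^d$, called a window, put
\[
M(W)=\max_{x\in W}X_x,\qquad Y(W)=M(W)-EM(W).
\]
The closest earlier work falls into three groups.
\begin{itemize}
\item[(1)] \emph{Strong laws.} Pickands \cite{Pi} proved almost sure stability for Gaussian sequences with $r(n)\ln n\to0$. Mittal and Ylvisaker \cite{MY} treated slower decay under monotonicity and regularity assumptions on $r$. Extensions to $\varphi$-subgaussian sequences were given in \cite{GNV}, and to double arrays by Al Hayek, Donhauzer, Giuliano, Olenko and Volodin \cite{ADGOV}. These two papers do not need stationarity, but their lower bounds need independence.
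\item[(2)] \emph{Concentration.} Chatterjee \cite{Ch} and Tanguy \cite{Ta} bounded the fluctuations of Gaussian maxima by hypercontractivity. Gao and Stoev \cite{GS} showed that, in the Gaussian case, $M(W)/\sqrt{2\ln|W|}\to1$ in probability along all growing windows if and only if the correlations vanish at infinity. Rates are given in \cite{KGS}.
\item[(3)] \emph{Limit distributions.} Rootz\'en \cite{Ro} and Kl\"uppelberg and Lindner \cite{KL} studied light-tailed moving averages with summable coefficients and smooth innovation tails. For strongly correlated Gaussian fields see Li and Muirhead \cite{LM}.
\end{itemize}

The paper \cite{ADGOV} closes by asking about higher dimensions, other observation windows and dependence. Our aim is to treat these three questions together, for stationary fields, by a condition that is both necessary and sufficient. The relevant quantity is
\[
v(n)=\sup_{|A|=n}\Var\bar X_A,\qquad\text{where}\quad \bar X_A=\frac1{|A|}\sum_{x\in A}X_x .
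\]
Let the field be Gaussian, or a moving average whose innovations have regular light tails (Definition~\ref{defT}). Theorem~\ref{strong} states that
\begin{equation}\label{cond}
v(n)\ln\ln n\to0
\end{equation}
implies $Y(W_j)\to0$ a.s.\ for every increasing sequence of windows. Theorem~\ref{crit} gives the converse for Gaussian fields and for innovations with both tails bounded below by a Weibull tail. In this class, therefore, the strong law along all increasing sequences is decided by the covariance alone.

The proof replaces the maximum by the average of the $R$ largest values. This average is a convex function of the underlying noise with Lipschitz constant at most $\sqrt{v(R)}$, so it is concentrated. The main work is to show that it stays close to the maximum, even when the innovations are discrete and the coefficients are not summable. That a Gaussian field has many nearly maximal values is a known theme, see \cite{Ch,DEZ}, but we need a different estimate and prove it directly.

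To our knowledge, the following points are new for the fields just described:
\begin{itemize}
\item[--] stability in probability holds for all square-summable coefficients (Theorem~\ref{weak});
\item[--] the logarithm in Pickands' condition is replaced by an iterated logarithm when maxima are centered at their means, with no monotonicity of $r$ (Theorem~\ref{strong});
\item[--] the condition is necessary in the cases named above (Theorem~\ref{crit}), and for Gaussian fields with $r(x)\to0$ the largest fluctuation is found exactly (Theorem~\ref{lil});
\item[--] $r(n)\to0$ does not give almost sure stability of a Gaussian sequence for any centering, even along $\{1,\dots,n\}$ (Theorem~\ref{counter}).
\end{itemize}

Section~\ref{prel} contains definitions and auxiliary inequalities. Convergence is proved in Section~\ref{asym} and sharpness in Section~\ref{sharp}. Section~\ref{exam} gives examples, and Section~\ref{concl} lists what remains open.

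The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of the field and on fixed parameters such as $\delta$, but never on a window.

\section{Definitions and auxiliary results}\label{prel}

A centered variable $\xi$ is $\varphi$-subgaussian, for an Orlicz $N$-function $\varphi$, if $Ee^{t\xi}\le e^{\varphi(at)}$ for some $a>0$ and all real $t$, see \cite{BK}. We use the following subclass.

\begin{definition}\label{defT}
A variable $\xi$ with $E\xi=0$ and $E\xi^2=1$ has regular light tails if there is $\kappa\in(0,1/2]$ with the following property. For each $\delta>0$, both $G(t)=P(\xi\ge t)$ and $G(t)=P(-\xi\ge t)$ satisfy
\begin{equation}\label{T}
G(t)\le G(t-\delta)\exp\big(-|\ln G(t)|^\kappa\big)
\end{equation}
whenever $G(t)$ is positive and small enough.
\end{definition}

For an unbounded tail, \eqref{T} gives $|\ln G(t)|^{1-\kappa}-|\ln G(t-1)|^{1-\kappa}\ge1-\kappa$ for large $t$. Hence in all cases
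\begin{equation}\label{tail}
G(t)\le C\exp\big(-ct^{1/(1-\kappa)}\big),\qquad t\ge0 .
\end{equation}
So $\ln Ee^{t\xi}\le C\varphi(t)$ with $\varphi(t)=t^2+|t|^{1/\kappa}$, and $\xi$ is $\varphi$-subgaussian.

\begin{definition}
A field is admissible if it is of one of two types:
\begin{itemize}
\item[{\rm(G)}] a centered stationary Gaussian field with unit variance;
\item[{\rm(L)}] $X_x=\sum_{k\in\Z^d}a_k\xi_{x-k}$, where $\sum a_k^2=1$ and the $\xi_k$ are independent copies of a variable $\xi$ with regular light tails.
\end{itemize}
\end{definition}

For type (G) put $\kappa=1/2$. Every admissible field satisfies
\begin{equation}\label{mgf}
\ln Ee^{tX_0}\le C\varphi(t),\qquad\text{and hence}\qquad EM(W)\le\ln|W|+C .
\end{equation}
A sequence of windows is \emph{increasing} if $W_j\subset W_{j+1}$ and $|W_j|\to\infty$.

A probability vector with entries at most $1/n$ is a mixture of uniform distributions on $n$-point sets. Therefore
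\begin{equation}\label{mix}
\Var\sum_xp_xX_x\le v(n)\qquad\text{if}\quad 0\le p_x\le\frac1n,\quad\sum_xp_x=1 .
\end{equation}
In particular $v$ is non-increasing. We write $v(t)=v(\lceil t\rceil)$ for real $t$. Since $nv(n)$ is at most the sum of the $n$ largest values of $|r|$, the condition $r(x)\to0$ as $|x|\to\infty$ implies $v(n)\to0$. This observation goes back to Blum and Hanson \cite{BH}. For type (L), $r(x)\to0$ always holds.

For comparison we recall two results on stationary Gaussian sequences with unit variance. Here $M_n=M(\{1,\dots,n\})$.

\begin{proposition}[\cite{Pi}]\label{pick}
If $r(n)\ln n\to0$, then $M_n-\sqrt{2\ln n}\to0$ a.s.
\end{proposition}

\begin{proposition}[\cite{Ta}]\label{tang}
If $r$ is non-increasing and $r(1)<1/2$, then for some $\alpha\in(0,1)$
\[
P(|M_n-EM_n|>t)\le6\exp\Big(-ct\big/\sqrt{\max(r(n^\alpha),1/\ln n)}\Big),\qquad t\ge0,\ n\ge2 .
\]
\end{proposition}

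By the Borel--Cantelli argument used below, Proposition~\ref{tang} gives almost sure stability of such sequences when $r(n)(\ln\ln n)^2\to0$. It will not be used in the proofs.

The innovations need not have a density, so we introduce a substitute for differentiation. For $\ell\ge1$ let $I_0=(-\ell,\ell)$, and let $I_j=[j\ell,(j+1)\ell)$ and $I_{-j}=-I_j$ for $j\ge1$. Put $\mu_j=P(\xi\in I_j)$ and $j^*=j-\sign j$. By \eqref{T} with $\delta=1$ and by \eqref{tail}, we can fix $\ell$ so large that
\begin{equation}\label{mu}
\mu_j\le e^{-3}j^{-2}\mu_{j^*},\qquad j\ne0 .
\end{equation}
Given $\xi\in I_j$, let $\xi^*$ be a fresh sample from the law of $\xi$ conditioned on $I_{j^*}$. Then \eqref{mu} gives, for every measurable $g\ge0$,
\begin{equation}\label{star}
|\xi-\xi^*|\le3\ell,\qquad E(1+\xi^2)g(\xi^*)\le CEg(\xi).
\end{equation}
Write $\Ent U=EU\ln U-EU\ln EU$. Inequalities like part (ii) of the next lemma are known, see \cite{AS}. We include the short proof.

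\begin{lemma}\label{onedim}
{\rm(i)} If $w$ is bounded and measurable, then
\[
|E\xi w(\xi)|\le CE(1+|\xi|)|w(\xi)-w(\xi^*)| .
\]
{\rm(ii)} Let $g$ be convex or concave, with slopes $g'$ bounded by $1/(3\ell)$ in absolute value (any slope may be chosen at a corner). Then $\Ent e^{g(\xi)}\le CEg'(\xi)^2e^{g(\xi)}$.
\end{lemma}

\begin{proof}
For $\mu_j>0$ let $\zeta_j$ have the law of $\xi$ conditioned on $I_j$, and let $\zeta$ be a copy of $\zeta_0$, all independent. Put $\zeta_j^*=\zeta_{j^*}$ for $j\ne0$, and $\zeta_0^*=\zeta$. Then $(\zeta_j,\zeta_j^*)$ has the law of $(\xi,\xi^*)$ given $\xi\in I_j$. We write the estimates for $j\ge0$; negative $j$ are symmetric.

(i) As $E\xi=0$, we have $E\xi w(\xi)=\sum_j\mu_jE\zeta_j(w(\zeta_j)-w(\zeta))$. Now use
\[
|w(\zeta_j)-w(\zeta)|\le\sum_{i=0}^j|w(\zeta_i)-w(\zeta_i^*)|,\qquad\sum_{j\ge i}(j+1)\mu_j\le C(i+1)\mu_i .
\]

(ii) For every real $b$ one has $\Ent e^g\le E\big(e^g(g-b)-e^g+e^b\big)$. Also $ye^y-e^y+1\le y^2e^y+2(e^{y/2}-1)^2$ for all $y$; the first term suffices for $y\ge0$ and the second for $y\le0$. Taking $b=g(\zeta)$ gives
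\[
\Ent e^{g(\xi)}\le\sum_j\mu_jE\Big[(g(\zeta_j)-g(\zeta))^2e^{g(\zeta_j)}+2\big(e^{g(\zeta_j)/2}-e^{g(\zeta)/2}\big)^2\Big].
\]
Put $\Delta_i=g(\zeta_i)-g(\zeta_i^*)$, so that $|\Delta_i|\le1$. By telescoping and the Cauchy--Schwarz inequality, the expression in brackets is at most
\[
3\Big(\sum_{i=0}^je^{(j-i)/2}|\Delta_i|e^{g(\zeta_i)/2}\Big)^2\le6\sum_{i=0}^je^{2(j-i)}\Delta_i^2e^{g(\zeta_i)} .
\]
Since $\mu_j\le e^{-3(j-i)}\mu_i$, we obtain $\Ent e^{g(\xi)}\le CE(g(\xi)-g(\xi^*))^2e^{g(\xi)}$. The slopes are monotone, so $|g(\xi)-g(\xi^*)|\le3\ell\max(|g'(\xi)|,|g'(\xi^*)|)$. It remains to use $g(\xi)\le g(\xi^*)+1$ and \eqref{star}.
\end{proof}

For an integer $R\le|W|$ let
\[
T_R=\max\{\bar X_A:\ A\subset W,\ |A|=R\}
\]
be the average of the $R$ largest values in $W$. It is non-increasing in $R$, with $T_1=M(W)$ and $ET_R\ge0$. Fewer than $R$ of the values exceed $T_R$.

\begin{lemma}\label{conc}
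For an admissible field, $\ln Ee^{t(T_R-ET_R)}\le Ct^2v(R)$ if $|t|\le c\sqrt R$. Hence
\[
P(|T_R-ET_R|>y)\le2\exp\big(-c\min(y^2/v(R),\,y\sqrt R)\big),\qquad y>0 .
\]
\end{lemma}

\begin{proof}
For type (G) this is Gaussian concentration. For type (L), $T_R$ is the maximum of finitely many forms $\sum_kc_k\xi_k$ with $c_k=R^{-1}\sum_{x\in A}a_{x-k}$. These coefficients satisfy
\begin{equation}\label{coef}
\sum_kc_k^2\le v(R),\qquad|c_k|\le R^{-1/2}.
\end{equation}
First keep only finitely many innovations. Tensorization of entropy and Lemma~\ref{onedim}(ii) give $\Ent e^{tT_R}\le Ct^2v(R)Ee^{tT_R}$ for $|t|\le\sqrt R/(3\ell)$. Thus the derivative of $t^{-1}\ln Ee^{tT_R}$ is at most $Cv(R)$, and integration gives the bound (this is Herbst's argument, see \cite{Le}). The full series is handled by $L^2$ convergence and Fatou's lemma.
\end{proof}

In particular, taking $R=1$, all windows satisfy
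\begin{equation}\label{crude}
P(|Y(W)|>y)\le Ce^{-cy}.
\end{equation}

For type (L) and $K\ge1$, let $J_K$ be a set of $K$ indices with the largest values of $|a_k|$. Then $|a_k|\le K^{-1/2}$ outside $J_K$. For $k\in J_K$ choose a quantile $q_k$ with
\[
P(a_k\xi>q_k)\le e^{-K}\le P(a_k\xi\ge q_k),
\]
and put
\[
Q_K=\sum_{k\in J_K}q_k,\qquad\sigma_K^2=\sum_{k\notin J_K}a_k^2 .
\]
For large $K$ we have $0\le q_k\le|a_k|(K+C)$ by \eqref{tail}, so $Q_K\le K^2$. For type (G) put $Q_K=0$ and $\sigma_K=1$.

\begin{lemma}\label{lower}
Let the field be admissible, let $n=|W|$ be large and let $N=\lceil\sqrt n\rceil$.

{\rm(i)} If $1\le t\le c(\ln n)^\kappa$, then $ET_N\ge t^{-1}\ln Ee^{tX_0}-Ctv(N)-1$.

{\rm(ii)} For type {\rm(L)}, if $K^2\le\frac14\ln n$, then $ET_N\ge Q_K-n^{-1/5}$.
\end{lemma}

\begin{proof}
(i) Separate the sites with $X_x>T_N$ and apply the Cauchy--Schwarz inequality:
\[
nEe^{tX_0}\le nEe^{tT_N}+\big(Nn\,Ee^{2tX_0}\big)^{1/2}.
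\]
By \eqref{mgf}, $Ee^{2tX_0}\le n^{1/4}$ if $c$ is small. So the last term is at most $n\le nEe^{tT_N}$. Thus $Ee^{tX_0}\le2Ee^{tT_N}$, and Lemma~\ref{conc} applies.

(ii) Let $\chi_x$ be the indicator that $a_k\xi_{x-k}\ge q_k$ for all $k\in J_K$, and let $Z=\sum_{x\in W}\chi_x$. Then $EZ\ge ne^{-K^2}\ge n^{3/4}$. Each $\chi_x$ is independent of all but at most $K^2$ of the $\chi_y$, so $\Var Z\le K^2EZ$. The terms of $X_x$ with $k\notin J_K$ are centered and independent of $\chi_x$, so $E\chi_xX_x\ge Q_KE\chi_x$. Finally,
\[
\sum_{x\in W}\chi_xX_x\le ZT_N+N(M(W)-T_N).
\]
Taking expectations, and using $\Var T_N\le C$ and \eqref{mgf}, we get
\[
(Q_K-ET_N)EZ\le CK\sqrt{EZ}+CN\ln n .
\]
Division by $EZ$ completes the proof.
\end{proof}

\section{On asymptotic behaviour of running maxima of dependent fields}\label{asym}

The first lemma shows that a high maximum is rarely separated from the next largest values.

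\begin{lemma}\label{gap}
Let the field be admissible and let $\delta>0$. For all large $K$, all $K\le R\le|W|$ and all $s>0$,
\[
P\big(M(W)>\max(T_R,Q_K+s)+\delta\big)\le CR\Big[\exp\Big(-\frac{cs}{\sigma_K^2+v(R)}\Big)+e^{-cK^\kappa}\Big].
\]
\end{lemma}

\begin{proof}
Put $f_x=X_x-\max(T_R,Q_K+s)$. It suffices to bound $\sum_{x\in W}P(f_x>\delta)$, and we know that
\begin{equation}\label{count}
\sum_{x\in W}P(f_x>0)\le R .
\end{equation}

For type (G), adding $\frac\delta2r(\cdot-x)$ to the field changes $f_x$ by at most $\delta$. The Cameron--Martin formula gives
\[
P(f_x>0)\ge E\1\{f_x>\delta\}e^{\delta X_x/2-\delta^2/8}\ge e^{\delta s/2}P(f_x>\delta).
\]
Together with \eqref{count}, this bounds the required probability by $Re^{-\delta s/2}$.

For type (L), $f_x$ is the minimum of finitely many affine forms in the innovations. Let $D_k$ be the coefficient of $\xi_{x-k}$ in the first form that attains the minimum. Write $J=J_K$ and $\Lambda=\sigma_K^2+v(R)$. By \eqref{coef},
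\begin{equation}\label{D}
|D_k|\le2\ \text{ for all }k,\qquad|D_k|\le2K^{-1/2}\ \text{ for }k\notin J,\qquad\sum_{k\notin J}D_k^2\le2\Lambda .
\end{equation}
Let $H_x$ be the event that $a_k\xi_{x-k}\le q_k$ for all $k\in J$.

\emph{Step 1: outside $H_x$.} Fix $k\in J$ with $a_k>0$; negative $a_k$ are symmetric, and zero ones contribute nothing. Let $P'$ be the conditional probability given all innovations except $\xi_{x-k}$. Let $I$ be the set of values $z$ of this innovation for which $a_kz>q_k$ and $f_x>\delta$. If $z\in I$, then $G(z)=P(\xi\ge z)\le e^{-K}$, and $f_x>0$ on $[z-\delta/2,z]$ by \eqref{D}. So \eqref{T} gives
\[
P'(f_x>0)\ge G(z-\delta/2)-G(z)\ge(e^{K^\kappa}-1)G(z).
\]
Since $P(\xi\in I)\le\sup_{z\in I}G(z)$, summation over $k$ and $x$ yields
\begin{equation}\label{step1}
\sum_{x\in W}P(f_x>\delta,\ H_x^c)\le2RKe^{-K^\kappa}.
\end{equation}

\emph{Step 2: on $H_x$.} Put $\Psi(t)=P(f_x>t,\ H_x)$. For $t\ge0$ and $\eta\ge6\ell K^{-1/2}$ define
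\[
w=\1_{H_x}\min\big(1,(f_x-t)^+/\eta\big).
\]
If $w>0$, then $X_x>Q_K+s$ and $H_x$ holds, so $\sum_{k\notin J}a_k\xi_{x-k}>s$. Therefore
\begin{equation}\label{ibp}
s\Psi(t+\eta)\le sEw\le\sum_{k\notin J}a_kE\xi_{x-k}w .
\end{equation}
Fix $k\notin J$, and mark by a star the result of replacing $\xi_{x-k}$ by $\xi_{x-k}^*$. The event $H_x$ is unchanged. By concavity and \eqref{D},
\[
|f_x-f_x^*|\le3\ell\max(|D_k|,|D_k^*|)\le\eta .
\]
If $w\ne w^*$, both $f_x$ and $f_x^*$ therefore exceed $t-\eta$. Hence
\[
|w-w^*|\le\frac{3\ell}\eta\1_{H_x}\big(|D_k|\1\{f_x>t-\eta\}+|D_k^*|\1\{f_x^*>t-\eta\}\big).
\]
Apply Lemma~\ref{onedim}(i) conditionally on the other innovations, and remove the star by \eqref{star}. This gives
\begin{align*}
|a_kE\xi_{x-k}w|&\le\frac C\eta E\,|a_k|(1+|\xi_{x-k}|)|D_k|\1\{f_x>t-\eta,\ H_x\}\\
&\le\frac C\eta E\big(a_k^2(1+\xi_{x-k}^2)+D_k^2\big)\1\{f_x>t-\eta,\ H_x\}.
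\end{align*}
As $f_x>t-\eta$ implies $f_x^*>t-2\eta$, another use of \eqref{star} shows that
\[
E(1+\xi_{x-k}^2)\1\{f_x>t-\eta,\ H_x\}\le C\Psi(t-2\eta).
\]
Now \eqref{D} and \eqref{ibp} give $\Psi(t+\eta)\le C_0\Lambda(s\eta)^{-1}\Psi(t-2\eta)$, where $C_0$ depends only on the law of $\xi$. Choose $\eta=\max(6\ell K^{-1/2},\,eC_0\Lambda/s)$. Then $\Psi(t+3\eta)\le e^{-1}\Psi(t)$ for $t\ge0$, and so
\[
\Psi(\delta)\le e^{1-\delta/(3\eta)}P(f_x>0).
\]
Sum over $x$, use \eqref{count} and add \eqref{step1}. Since $\kappa\le1/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{main}
Let the field be admissible with $r(x)\to0$, and let $\delta>0$. There is $K_0$ such that, if $|W|=n$ and $K$ is an integer with $K_0\le K\le(\ln n)^{\kappa/10}$, then
\[
P(|Y(W)|>\delta)\le C\Big[K^9e^{-c/v(\sqrt n)}+e^{-c/v(\exp K^{\kappa/2})}+e^{-K^{\kappa/2}}\Big].
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Let $N=\lceil\sqrt n\rceil$ and $\sigma=\sigma_{K^8}$. For type (L), $\ln Ee^{y\xi}$ is non-negative, and it is at least $cy^2$ when $|y|\le1$. So $\ln Ee^{tX_0}\ge c_1t^2\sigma^2$ for $t=K^4$. The same holds for type (G). By Lemma~\ref{lower}(i),
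\[
ET_N\ge K^4\big(c_1\sigma^2-C_1v(N)\big)-1 .
\]

\emph{Case 1: $c_1\sigma^2\ge C_1v(N)+1/K$.} For type (G) this always holds if $K_0$ is large. Take $R=\lceil\exp K^{\kappa/2}\rceil$ and $s=K^2$. Then $K\le R\le N$ and
\[
Q_K+s\le2K^2\le K^3-1\le ET_R .
\]
Lemmas~\ref{conc} and~\ref{gap} give
\[
P(|M(W)-ET_R|>2\delta)\le Ce^{-c/v(R)}+Ce^{-K^{\kappa/2}}.
\]

\emph{Case 2: $c_1\sigma^2<C_1v(N)+1/K$.} The field is of type (L). For each finite $J\subset\Z^d$, splitting the coefficients into those in $J$ and the rest shows that
\begin{equation}\label{vbound}
\sqrt{v(R)}\le\sqrt{|J|/R}+\Big(\sum_{k\notin J}a_k^2\Big)^{1/2}.
\end{equation}
Take $R=K^9\le N$ and $J=J_{K^8}$. Then $\sigma^2+v(R)\le C(v(N)+1/K)$. By Lemma~\ref{lower}(ii), $Q_{K^8}\le ET_R+\delta$. Apply Lemma~\ref{conc}, and Lemma~\ref{gap} with $K^8$ in place of $K$ and with $s=\delta$:
\[
P(|M(W)-ET_R|>3\delta)\le CK^9e^{-c/v(N)}+Ce^{-K^{\kappa/2}}.
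\]

It remains to change the centering. In both cases the event $\Omega_0=\{|M(W)-ET_R|\le3\delta\}$ fails with a probability $\beta$ that obeys the stated bound. Since $EY(W)=0$, \eqref{crude} gives $|EY(W)\1_{\Omega_0}|\le C\sqrt\beta$. Thus
\[
|EM(W)-ET_R|\le3\delta+C\sqrt\beta/(1-\beta).
\]
If $\beta$ is below a constant depending on $\delta$, it follows that $P(|Y(W)|>7\delta)\le\beta$. Otherwise this probability is trivially at most $C\beta$. Replace $\delta$ by $\delta/7$.
\end{proof}

\begin{theorem}\label{weak}
For every field of type {\rm(L)}, and every field of type {\rm(G)} with $r(x)\to0$,
\[
\lim_{n\to\infty}\ \sup_{|W|=n}\Var M(W)=0 .
\]
\end{theorem}

\begin{proof}
Let $n\to\infty$ and then $K\to\infty$ in Lemma~\ref{main}. Uniform integrability follows from \eqref{crude}.
\end{proof}

\begin{theorem}\label{strong}
Let an admissible field satisfy \eqref{cond}. Then for all $\delta,\alpha>0$
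\begin{equation}\label{rate}
\sup_{|W|=n}P(|Y(W)|>\delta)=O\big((\ln n)^{-\alpha}\big),
\end{equation}
and $Y(W_j)\to0$ a.s.\ for every increasing sequence of windows.
\end{theorem}

\begin{proof}
If $r$ does not tend to zero, there are $\rho>0$ and infinitely many sites at which $r$ has one sign and $|r|\ge\rho$. Averages over these sites have covariance at least $\rho$ with $X_0$ or $-X_0$, so $v(n)\ge\rho^2$. Hence \eqref{cond} implies $r(x)\to0$.

Apply Lemma~\ref{main} with $K=\lfloor(\ln n)^{\kappa/10}\rfloor$. Both values of $v$ that appear there are $o(1/\ln\ln n)$. This proves \eqref{rate}.

The rest uses only \eqref{rate}. The means $m_j=EM(W_j)$ are non-decreasing. If they are bounded, the monotone sequence $M(W_j)$ converges to $\lim m_j$ in probability, hence almost surely. Otherwise fix $\delta>0$ and group the indices $j$ by the value $i=\lfloor m_j/\delta\rfloor$. By \eqref{mgf}, the windows of group $i$ satisfy $\ln|W_j|\ge i\delta-C$. Use \eqref{rate} with $\alpha=2$ and the Borel--Cantelli lemma. Almost surely, for all large $i$, the first and the last window of group $i$ satisfy $|Y|\le\delta$. By monotonicity, $|Y(W_j)|\le2\delta$ throughout these groups.
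\end{proof}

The next corollary gives the $\lim(\max)$ convergence studied in \cite{ADGOV}, in which only one side of a rectangle has to grow.

\begin{corollary}\label{rect}
Let an admissible field satisfy \eqref{cond}, and let $W_{\mathbf n}=\prod_{i=1}^d\{1,\dots,n_i\}$. Then almost surely $Y(W_{\mathbf n})\to0$ as $\max_in_i\to\infty$.
\end{corollary}

\begin{proof}
At most $(i+1)^{d-1}$ rectangles with dyadic sides have volume $2^i$. By \eqref{rate} with $\alpha=d+1$, the claim holds along dyadic rectangles. Each rectangle lies between dyadic rectangles $W^-\subset W^+$, where $W^+$ is a union of $2^d$ translates of $W^-$. By Theorem~\ref{weak}, $EM(W^+)-EM(W^-)\le2^dE|Y(W^-)|\to0$.
\end{proof}

Under a condition of Pickands' strength, the centering is the same as for independent variables.

\begin{corollary}\label{quant}
Let an admissible field satisfy $v(n)\ln n\to0$, and let $u_n=\inf\{u:P(X_0>u)\le1/n\}$. Then $\sup_{|W|=n}|EM(W)-u_n|\to0$. Hence $u_{|W|}$ can replace $EM(W)$ in Theorem~{\rm\ref{strong}} and Corollary~{\rm\ref{rect}}.
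\end{corollary}

\begin{proof}
Let $Z$ be the number of $x\in W$ with $X_x>EM(W)+\delta$. If $Z=R\ge1$, then $T_R>ET_R+\delta$. By Lemma~\ref{conc}, $P(Z=R)\le R^{-3}$ for all $R\ge R_0$, where $R_0\ge3$ does not depend on $W$. For large $n$, Theorem~\ref{weak} gives
\[
nP(X_0>EM(W)+\delta)=EZ\le R_0P(Y(W)>\delta)+\sum_{R\ge R_0}R^{-2}<1 .
\]
So $u_n\le EM(W)+\delta$. Conversely, split $W$ into two parts of size at most $2n/3$. The maximum over each part exceeds $u_n$ with probability at most $2/3$. By Theorem~\ref{weak}, both maxima have vanishing variance and mean at most $u_n+o(1)$. Hence $EM(W)\le u_n+o(1)$.
\end{proof}

\section{On sharpness of the convergence conditions}\label{sharp}

Put
\[
L=\limsup_{n\to\infty}v(n)\ln\ln n\in[0,\infty].
\]
For type (L) we need a lower tail bound: for some $\nu>0$ and all large $t$,
\begin{equation}\label{Tlow}
\min\big(P(\xi\ge t),P(-\xi\ge t)\big)\ge\exp(-t^\nu).
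\end{equation}

Call $\delta>0$ \emph{attainable} if there is $\eta\in(0,1)$ such that, for arbitrarily large integers $m$, some window $A$ satisfies
\[
EM(A)\ge m^{1+\eta},\qquad P\big(M(B)\ge\med M(B)+\delta\big)\ge m^{\eta-1}\ \text{ for all windows }B\subset A .
\]

\begin{lemma}\label{ladder}
Let the field be admissible with $r(x)\to0$. If the numbers $\delta_i$ are attainable and $\delta_i\to\delta_*\in(0,\infty]$, then $\limsup_jY(W_j)\ge\delta_*$ a.s.\ for some increasing sequence of windows.
\end{lemma}

\begin{proof}
Fix an attainable $\delta$ and a window $V$, and take $m$ and $A$ as above. Adding one site to a window raises the expected maximum by at most $1$. So there are windows $B_1,\dots,B_m\subset A$ with $|EM(B_j)-jm^\eta|\le1$.

The field is mixing, being either a factor of an i.i.d.\ field or Gaussian with $r(x)\to0$. We can therefore choose translates $B_j'$ of $B_j$, one after another, so that
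\[
P\big(M(B_j')<\med M(B_j)+\delta\ \text{ for all }j\le m\big)\le(1-m^{\eta-1})^m+1/m .
\]
The right side tends to zero as $m\to\infty$. Put $W_j=V\cup B_1'\cup\dots\cup B_j'$. By \eqref{crude}, with probability at least $1-Cme^{-cm^\eta}$ we have $M(W_j)=M(B_j')$ for all $j$. Since $\min_j|B_j|\to\infty$, Theorem~\ref{weak} then gives $\max_j|EM(W_j)-\med M(B_j)|\to0$. So for each $\varepsilon>0$ and suitable $m$,
\[
P\big(\max_{j\le m}Y(W_j)\ge\delta-\varepsilon\big)\ge1-\varepsilon .
\]
Repeat the construction with $\delta=\delta_i$ and $\varepsilon=2^{-i}$, taking for $V$ the last window of the previous stage. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lemma}\label{att}
Let $r(x)\to0$ and $L>0$. For type {\rm(G)}, every $\delta\in(0,\sqrt L)$ is attainable. For type {\rm(L)} with \eqref{Tlow}, some $\delta>0$ is attainable.
\end{lemma}

\begin{proof}
Fix $L'\in(0,L)$ and $\eta\in(0,1/2]$, and put $\beta=(L'/\ln\ln n)^{1/2}$. For infinitely many $n$ there is a set $A_0$ of $n$ sites with $\Var\bar X_{A_0}\ge\beta^2$. Let $Z$ be $\bar X_{A_0}$ divided by its standard deviation. The numbers $\Cov(X_x,Z)$, $x\in A_0$, are at most $1$ and have average at least $\beta$. So at least $\eta\beta n$ of them are at least $(1-\eta)\beta$. Let $A$ consist of $\lceil n^{1/4}\rceil$ such sites, and let $B\subset A$ be a window.

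\emph{Type {\rm(G)}.} Lemma~\ref{lower}(i) gives $EM(A)\ge c\sqrt{\ln n}$, so we can take $m=\lfloor(\ln n)^{1/2-\eta}\rfloor$. Increase $Z$ by $t=\delta/((1-\eta)\beta)$, keeping the part of the field independent of $Z$ fixed. This increases $M(B)$ by at least $\delta$. Hence
\[
P\big(M(B)\ge\med M(B)+\delta\big)\ge E\1\{M(B)\ge\med M(B)\}e^{-tZ-t^2/2}\ge P(Z>t).
\]
The last step holds because, among events of probability at least $1/2$, the integral is smallest on $\{Z>0\}$. Moreover,
\[
P(Z>t)=(\ln n)^{-\delta^2/(2(1-\eta)^2L')+o(1)} .
\]
If $\delta^2<L'$ and $\eta$ is small, this exceeds $m^{\eta-1}$.

\emph{Type {\rm(L)}.} Take $\eta=1/2$. By \eqref{Tlow}, $Q_K\ge cK^{1/\nu}$ for large $K$. Lemma~\ref{lower}(ii) gives $EM(A)\ge c(\ln n)^{1/(2\nu)}$, so we can take $m=\lfloor(\ln n)^{1/(4\nu)}\rfloor$.

Write $Z=\sum z_k\xi_k$, where $\sum z_k^2=1$ and $|z_k|\le1/(\beta\sqrt n)$. Let $g(y)=(\sign y-E\sign\xi)/E|\xi|$, so that $Eg(\xi)=0$ and $E\xi g(\xi)=1$. Put $t=4\delta/\beta$. For large $n$, the function $1+tz_kg$ is a probability density with respect to the law of $\xi$. Let $\xi_k'$ have this density and be maximally coupled with $\xi_k$, independently for different $k$. Then
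\[
E\xi_k'=tz_k,\qquad E(\xi_k'-\xi_k)^2\le Ct|z_k| .
\]
Let $X'$ be the field built from the $\xi_k'$. For $x\in A$, the difference $X_x'-X_x$ has mean $t\Cov(X_x,Z)\ge2\delta$ and variance at most $Ct\max_k|z_k|\le n^{-1/3}$. By Chebyshev's inequality, $X_x'\ge X_x+\delta$ for all $x\in A$ with probability tending to one. So $\max_BX'\ge\med M(B)+\delta$ with probability at least $1/3$.

The density of the law of $(\xi_k')$ with respect to that of $(\xi_k)$ has second moment $\prod_k(1+t^2z_k^2Eg(\xi)^2)\le e^{C_2t^2}$, where $C_2=Eg(\xi)^2$. By the Cauchy--Schwarz inequality,
\[
P\big(M(B)\ge\med M(B)+\delta\big)\ge\tfrac19e^{-C_2t^2}=\tfrac19(\ln n)^{-16C_2\delta^2/L'} .
\]
For small $\delta$ this exceeds $m^{-1/2}$.
\end{proof}

\begin{theorem}\label{crit}
Let the field be of type {\rm(G)}, or of type {\rm(L)} with \eqref{Tlow}. The following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $v(n)\ln\ln n\to0$;
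\item[{\rm(b)}] the estimate \eqref{rate} holds for all $\delta,\alpha>0$;
\item[{\rm(c)}] $Y(W_j)\to0$ a.s.\ for every increasing sequence of windows;
\item[{\rm(d)}] for every increasing sequence of windows there are constants $b_j$ with $M(W_j)-b_j\to0$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{strong} gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial. Assume (d).

Suppose that $r$ does not tend to zero. Then the field is Gaussian, and there are distinct sites $x_i$ at which $r$ has one sign and $|r|\ge\rho>0$. Let $W_j=\{x_1,\dots,x_j\}$. Condition on the variables $X_{x_i}-r(x_i)X_0$, which are independent of $X_0$. Then $M(W_j)$ is a monotone function of $X_0$ with slope at least $\rho$ in absolute value. So $P(|M(W_j)-b_j|\le\rho/2)\le(2\pi)^{-1/2}$, contrary to (d).

Thus $r(x)\to0$. By Theorem~\ref{weak}, $b_j-EM(W_j)\to0$, so (c) holds. Lemmas~\ref{ladder} and~\ref{att} now force $L=0$.
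\end{proof}

In the Gaussian case the failure of stability can be measured exactly.

\begin{theorem}\label{lil}
Let the field be of type {\rm(G)} with $r(x)\to0$. For every increasing sequence of windows,
\[
\limsup_{j\to\infty}|Y(W_j)|\le\sqrt L\quad\text{a.s.}
\]
For some increasing sequence, $\limsup_jY(W_j)=\sqrt L$ a.s.
\end{theorem}

\begin{proof}
By Lemmas~\ref{ladder} and~\ref{att}, only the upper bound with $L<\infty$ needs proof. Fix $\varepsilon\in(0,1)$. Let $|W|=n$ be large, and put $h=\ln n$ and $R=\lceil\exp h^{1/4}\rceil$.

For each $\rho\in(0,1)$, the window contains at least $c_\rho n$ sites with pairwise correlations below $\rho$. The Sudakov--Fernique inequality then gives $EM(W)\sim\sqrt{2h}$, uniformly in $W$. By Lemma~\ref{lower}(i), $ET_{2R}\ge c\sqrt h$. The Gaussian bound in the proof of Lemma~\ref{gap}, with $s=ET_{2R}/2$, and Gaussian concentration give
\begin{equation}\label{close}
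P(M(W)>T_{2R}+\varepsilon)\le e^{-c\sqrt h}.
\end{equation}
In particular, $0\le EM(W)-ET_R\le2\varepsilon$. The $R$-th largest value is at least $2T_{2R}-T_R$. So the event $\Omega_0$ that it exceeds $u=(1-\varepsilon/8)\sqrt{2h}$ satisfies $P(\Omega_0^c)\le e^{-c\sqrt h}$.

Let $(X_x(t))_{x\in W}$, $0\le t\le1$, be a Brownian motion with covariance $t\,r(x-y)$, with $X_x(1)=X_x$ and with filtration $\mathcal F_t$. The Clark--Ocone formula gives
\[
T_R-ET_R=\int_0^1\sum_xp_x(t)\,dX_x(t),\qquad p_x(t)=\frac1RP(X_x\text{ is among the $R$ largest}\mid\mathcal F_t).
\]
The quadratic variation is $\int_0^1q(t)\,dt$, where $q(t)=\sum_{x,y}p_x(t)p_y(t)r(x-y)$. By \eqref{mix}, we always have $q(t)\le v(R)\le5(L+1)/\ln h$.

Let $\Omega_1$ be the event that, for all $t\le1-\varepsilon$,
\[
\max_{x\in W}X_x(t)\le(1-\varepsilon/4)\sqrt{2h}\qquad\text{and}\qquad P(\Omega_0^c\mid\mathcal F_t)\le1/h .
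\]
The reflection principle and Doob's inequality give $P(\Omega_1^c)\le n^{-\varepsilon/2}+he^{-c\sqrt h}$. Split $p_x(t)$ into the contributions of $\Omega_0$ and $\Omega_0^c$. On $\Omega_1$, for $t\le1-\varepsilon$, the first is at most $P(X_x>u\mid\mathcal F_t)\le n^{-\varepsilon^2/64}$, and the second has total mass at most $1/h$. So \eqref{mix} gives
\[
\sqrt{q(t)}\le\sqrt{v(n^{\varepsilon^2/100})}+1/h .
\]
Therefore, on $\Omega_1$ and for large $n$,
\[
\int_0^1q(t)\,dt\le\frac{L_\varepsilon}{\ln h},\qquad L_\varepsilon=L+6(L+1)\varepsilon .
\]
The exponential martingale inequality and \eqref{close} now yield
\[
P(|Y(W)|>y+3\varepsilon)\le2h^{-y^2/(2L_\varepsilon)}+O(1/h).
\]
Take $y>\sqrt{L_\varepsilon}$. The right side is $O(h^{-\alpha})$ with $\alpha>1/2$. Group the windows by $i=\lfloor EM(W_j)/\varepsilon\rfloor$, as in Theorem~\ref{strong}. In group $i$ we have $h\ge i^2\varepsilon^2/2$, so the probabilities for the first and last windows are summable. Hence $\limsup|Y(W_j)|\le y+4\varepsilon$ a.s. Let $y\downarrow\sqrt{L_\varepsilon}$ and $\varepsilon\downarrow0$.
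\end{proof}

The windows in Lemma~\ref{ladder} are adapted to the field. The last theorem shows that mixing is not enough even for the classical windows $\{1,\dots,n\}$. It uses the familiar fact that the phases of lacunary frequencies can be prescribed almost independently.

\begin{theorem}\label{counter}
For every $\lambda>0$ there is a Gaussian moving average on $\Z$, with $|r(x)|\le\lambda/\ln\ln\ln|x|$ for large $|x|$, such that $M_n-EM_n\to0$ in probability but there are no constants $b_n$ with $M_n-b_n\to0$ a.s.
\end{theorem}

\begin{proof}
\emph{Step 1: one block.} Let $m$ be large, and put $B=m^4$, $D=B^m$ and $H=D^3$. Number the words $I$ of lengths $1,\dots,m$ in the alphabet $\{1,\dots,B\}$ by $j(I)=1,2,\dots$, shorter words first. Let $j_l\le2D$ be the number of words of length at most $l$, and let $n_l=D^{H+j_l}$. Put $\theta_I=2\pi D^{-H-j(I)}$. For a word $\omega$ of length $m$, let $\vartheta_\omega$ be the sum of $\theta_I$ over its $m$ prefixes.

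Let $g_\omega$ be independent complex variables whose real and imaginary parts are independent standard normals. Define
\[
V_x=D^{-1/2}\,\mathrm{Re}\sum_{|\omega|=m}g_\omega e^{\mathrm i\vartheta_\omega x},\qquad
S_l=B^{-l/2}\sum_{|I|=l}|g_I| ,
\]
where $g_I$ is $B^{-(m-l)/2}$ times the sum of $g_\omega$ over the extensions $\omega$ of $I$. The sequence $V$ is stationary Gaussian with unit variance. Put $\rho=2\pi mS_m/D$, so that $E\rho\le Cm/\sqrt D\to0$. We claim that
\begin{equation}\label{align}
V_x\le S_l+\rho\ \text{ on }[1,n_l],\qquad V_x\ge S_l-\rho\ \text{ on some $D^H$ consecutive integers in }[1,n_l].
\end{equation}
Changing each phase $\vartheta_\omega x$ by at most $2\pi m/D$ changes $V_x$ by at most $\rho$. For $1\le x\le n_l$ and $|I|>l$ we have $0<\theta_Ix\le2\pi/D$, which gives the first claim. For the second, write
\[
x=y+D^H\sum_{j=1}^{j_l}x_jD^{j-1},\qquad1\le y\le D^H,\quad x_j\in\{0,\dots,D-1\}.
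\]
For $|I|\le l$ and every $y$, the phase $\theta_Ix$ lies modulo $2\pi$ in $\frac{2\pi}D[x_{j(I)},x_{j(I)}+1]$. Choose the digits so that this interval contains $0$ when $|I|<l$, and contains $-\arg g_I$ when $|I|=l$. This proves \eqref{align}.

\emph{Step 2: the $S_l$ are nearly independent.} The $g_I$ can be generated from the empty word downwards by
\[
g_{Ia}=g_{Ia}'-B^{-1}\sum_{b=1}^Bg_{Ib}'+B^{-1/2}g_I,
\]
where the $g_I'$ are fresh independent copies of $g_\omega$. Let $S_l'=B^{-l/2}\sum_{|I|=l}|g_I'|$. These variables are independent.

The differences $|g_I|-|g_I'|$ are centered and have variance at most $4/B$. At a given level they are independent for words with different parents. For two words with the same parent their covariance is $-2\Cov(|g_{Ia}|,|g_{Ib}'|)$. This is non-positive by Mehler's formula, because the Hermite expansion of $|\cdot|$ has only even degrees. So $E(S_l-S_l')^2\le4/B$, and $\max_l|S_l-S_l'|\to0$ in probability.

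We have $\Var S_l=\Var S_l'=2-\pi/2>0.36$. By the Berry--Esseen theorem, for large $m$ and all $l$,
\[
P\big(S_l'-ES_l'\ge0.6\sqrt{\ln m}\big)\ge m^{-2/3}.
\]
Thus, with probability tending to one, there is a random $l^*\le m$ with
\begin{equation}\label{lstar}
S_{l}-ES_{l}\ge\tfrac12\sqrt{\ln m}\qquad\text{at }l=l^* .
\end{equation}

\emph{Step 3: finite range.} Let $N=n_m^3$. Then $\ln\ln\ln N\le2\ln m$ for large $m$. Replace each $g_\omega$ by a normalized moving sum $g_\omega(x)$ of $N$ independent complex normals, with $g_\omega(0)=g_\omega$. The resulting sequence $V^{(m)}$ is stationary Gaussian with unit variance, and its covariance vanishes for $|x|\ge N$. Also
\[
E\max_{1\le x\le n_m}|V_x^{(m)}-V_x|^2\le2n_m^2/N\to0 .
\]

\emph{Step 4: the sequence.} Let $V^{(0)}$ be Gaussian white noise and put
\[
X=V^{(0)}+\sum_{i\ge1}\sqrt{\varepsilon_i}\,V^{(m_i)},\qquad\varepsilon_i=\frac\lambda{4\ln m_i},
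\]
with independent summands. Write $N_i$ for the number $N$ of block $i$. Let $m_i$ grow so fast that $\varepsilon_{i+1}\le\varepsilon_i/2$ and $\varepsilon_{i+1}\ln N_i\to0$. For $N_{i-1}\le|x|<N_i$, the covariance is at most $2\varepsilon_i\le\lambda/\ln\ln\ln|x|$ in absolute value. Normalizing $X$ to unit variance preserves this bound and does not affect stability. Each summand has a spectral density, hence so does $X$. So $X$ has the law of a Gaussian moving average, and Theorem~\ref{weak} gives convergence in probability.

At stage $i$, the later blocks tend to zero in probability uniformly on $[1,N_i]$. The sum $U$ of the earlier terms has finite range and some variance $s_i^2\le C$. By Proposition~\ref{pick}, its maximum over $n$ consecutive sites is $s_i\sqrt{2\ln n}+o_P(1)$. Moreover, $\sqrt{\ln n_m}-\sqrt{\ln D^H}\to0$ as $m\to\infty$, because $j_m\le2D$ and $H=D^3$. So, if $m_i$ is chosen large enough, there is a constant $w_i$ such that the maxima of $U$ over $n_{m_i}$ and over $D^H$ consecutive sites both equal $w_i+o_P(1)$ as $i\to\infty$.

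The index $l^*$ and the interval in \eqref{align} are independent of $U$. Hence, for the numbers $n_l$ and variables $S_l$ of block $i$,
\[
M_{n_l}\le w_i+\sqrt{\varepsilon_i}S_l+o_P(1)\ \text{ uniformly in }l,\qquad M_{n_{l^*}}\ge w_i+\sqrt{\varepsilon_i}S_{l^*}-o_P(1).
\]
Suppose that $M_n-b_n\to0$ a.s. Since $\Var(\sqrt{\varepsilon_i}S_l)\le\varepsilon_i\to0$, the first bound gives $b_{n_l}\le w_i+\sqrt{\varepsilon_i}ES_l+o(1)$ uniformly in $l$. The second bound and \eqref{lstar} then give $M_{n_{l^*}}-b_{n_{l^*}}\ge\sqrt\lambda/4-o_P(1)$. As $n_{l^*}\to\infty$, this is a contradiction.
\end{proof}

\section{Theoretical examples}\label{exam}

\begin{example}
{\rm Every standardized bounded variable has regular light tails, because $G(t)>0$ implies $G(t-\delta)\ge c_\delta>0$. Suppose next that each tail lies, for large $t$, between constant multiples of $t^\gamma e^{-bt^\theta}$, with $b>0$ and $\theta>1$. Then $G(t)\le G(t-\delta)\exp(-c_\delta t^{\theta-1})$ for large $t$. So \eqref{T} holds for $\kappa<1-1/\theta$, and \eqref{Tlow} holds too. This includes the reflected Weibull laws considered in \cite{ADGOV}.}
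\end{example}

\begin{example}
{\rm If $r(x)\ln\ln|x|\to0$, then \eqref{cond} holds. For type (L), take in \eqref{vbound} a cube $J$ of about $\sqrt R$ sites centered at the origin. It follows that \eqref{cond} holds if
\[
\sum_ka_k^2\ln\ln(|k|+3)<\infty,
\]
and that Corollary~\ref{quant} applies if $\sum_ka_k^2\ln(|k|+3)<\infty$. For instance, let $d=2$, let $a_k$ be proportional to $(1+|k|)^{-\beta}$ with $1<\beta\le2$, and let the innovations be random signs or reflected Weibull variables with $\theta>1$. The coefficients are not summable, yet
\[
\max_{1\le k\le m,\ 1\le n\le j}X_{k,n}-u_{mj}\to0\quad\text{a.s.\ as }\max(m,j)\to\infty .
\]}
\end{example}

\begin{example}
{\rm Let $d=1$, and let $r$ be even, convex and decreasing on $[0,\infty)$, with $r(0)=1$ and $r(x)\sim\lambda/\ln\ln x$ for some $\lambda>0$. It is a covariance by P\'olya's criterion. Since
\[
r(n)\le v(n)\le n^{-1}\sum_{|x|\le n/2}r(x),
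\]
we have $L=\lambda$. By Theorem~\ref{lil}, the Gaussian sequence satisfies $\limsup_jY(W_j)=\sqrt\lambda$ a.s.\ along suitable windows.}
\end{example}

\section{Conclusions and future studies}\label{concl}

For stationary Gaussian fields, and for linear fields whose innovations satisfy \eqref{T} and \eqref{Tlow}, running maxima are almost surely stable along all increasing sequences of windows exactly when $v(n)\ln\ln n\to0$. Sufficiency, including $\lim(\max)$ convergence over rectangles, does not need \eqref{Tlow}.

The following problems are not solved here:
\begin{itemize}
\item[--] the exact decay of correlations that guarantees stability along $\{1,\dots,n\}$; we have shown only that $o(1/\ln\ln n)$ is enough and that $O(1/\ln\ln\ln n)$ is not;
\item[--] a necessary and sufficient condition for bounded innovations;
\item[--] the exact constant in the analogue of Theorem~\ref{lil} for non-Gaussian innovations;
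\item[--] non-stationary arrays and fields with a continuous parameter.
\end{itemize}

\end{document}
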